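# Sharp Bounds on the Packet Delay Distribution of Energy-Optimal Offline Scheduling with I.I.D. Traffic and Fading

Claude

*Autonomous unpublished manuscript*

*Abstract*— **When every packet must be sent within $D$ slots over a fading channel, the minimum-energy offline schedule is known to have an average delay close to $D/2$. This paper shows that individual delays cannot concentrate near that value. Packet sizes and channel gains are independent i.i.d. sequences satisfying a nondegeneracy condition, and the energy-rate function is differentiable, strictly convex and superlinear. No moments are assumed. Let $F(k)$ be the long-run expected fraction of packets delivered within $k$ slots, which is also the fraction sent entirely in their last $k$ slots. For $2\le k\le D-1$, the infimum of $F(k)$ over all such systems is proved to be $(1-\frac1N)(1-\frac{\pi}{N}\cot\frac{\pi}{N})$, where $N=\lceil (D-1)/(k-1)\rceil$. For $2\le k\le D/2$ the supremum is $1/2$, and it drops to $k/D$ for packets of constant size. In the long run, the standard deviation of the delay is at least $D/5-2$ in every such system.**

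## I. Introduction

A transmitter can save energy by delaying packets, and a deadline limits how far this can go. The deadline does not tell us what delays the packets actually experience once energy has been minimized. We study this question in the individual delay constraint model of Chen, Mitra and Neely [1].

For *static channels*, the optimal offline schedule was found in [2] under a common deadline and in [3] under general delay constraints. With equal individual delay constraints, a time reversal argument gives the exact average delay [4].

For *fading channels*, the optimal schedule is a water-filling whose level changes only at a tight constraint [1][5]. It was proved in [1] (see also [6]) that the long-run average delay lies between $(D+1/D)/2$ and $(D+1)/2$ slots for i.i.d. gains and reversible traffic. Less than half a slot is left undetermined. These results concern the mean, and do not say whether a typical packet has a delay anywhere near it.

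For *taut strings around a Wiener process*, a continuous analogue of the static problem, the growth of the energy [7], a renewal structure [8] and the distribution of the slope [9] are known. The slope corresponds to the transmission rate. The delay corresponds to the position of the string in its tube.

In this paper we determine how far the distribution-free description in [1] extends from the mean of the delay to its tails. We know of no earlier bounds of this kind. Define

$$\Phi(x)=(1-x)(1-\pi x\cot \pi x),\qquad 0<x<1. \tag{1}$$

Under the i.i.d. model of Section II, we prove the following for the long-run fraction $F(k)$ of packets with delay at most $k$.

- For $2\le k\le D-1$, we have $F(k)\ge\Phi(1/N)$ with $N=\lceil (D-1)/(k-1)\rceil$. This is best possible for every such $D$ and $k$. For instance, when $D=10$, at least 26% of the packets are finished in their first four slots, and at least another 26% are not started until their last four.
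- If the packet size or the channel gain is constant, then $F(k)\le k/D$ for $k\le D/2$. If both are random, $F(2)$ can approach $1/2$ for suitable energy functions, however large $D$ is.
- With the Shannon energy function, Rayleigh fading and constant packet sizes, small packets approach the bound $k/D$. Large packets approach the lower bound whenever $k-1$ divides $D-1$.

The proof cuts the system at one packet boundary and one slot boundary, which leaves two independent ruin problems. The main step is an inequality showing that the simple random walk is extremal for these problems.

Some of the tools are borrowed. Analyzing a convex problem one level at a time, and passing messages along a chain, are standard in total variation minimization [10][11], and [9] also works level by level. The link between reflected walks and ruin probabilities is classical [12]. The time reversal argument is from [1][4].

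Section II gives the model. Section III derives the delay distribution and the bounds, and Section IV constructs systems that approach them. Section V lists numerical values, and Section VI concludes.

## II. System Model

Slots have unit length, and $D\ge3$ is an integer. Packet $m\in\{1,\dots,M\}$ has size $B_m>0$, arrives at time $m-1$, and must be sent in slots $m,\dots,m+D-1$. Packets are fluid and are served in order of arrival. Slot $j$ has gain $g_j>0$, and using rate $r_j\ge 0$ in it costs $f(r_j,g_j)$.

Write $A_i=B_1+\dots+B_i$ and $R_j=r_1+\dots+r_j$, with $A_0=R_0=0$. The optimal offline schedule minimizes $\sum_{j=1}^{M+D-1}f(r_j,g_j)$ subject to

$$R_j\le A_{\min(j,M)}\ \ (j\ge1),\qquad R_j\ge A_{j-D+1}\ \ (j\ge D). \tag{2}$$

These are the causality and delay constraints, respectively. We call a system *admissible* if the following three conditions hold, and we assume admissibility unless stated otherwise.

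1) $(B_i)$ and $(g_j)$ are independent i.i.d. sequences.
2) For each $g$, $f(\cdot,g)$ is increasing, strictly convex and continuously differentiable, and $f'(r,g)\to\infty$ as $r\to\infty$.
3) The packet size $B$ and the derivative $f'(B,g)$ are not both almost surely constant.

For the Shannon function $f(r,g)=(2^{2r}-1)/g$, condition 3 excludes only the system with no randomness at all.

The optimal schedule is unique by strict convexity. Let $w_m$ and $q_m$ be the times from the arrival of packet $m$ to the start and to the end of its transmission, so that $0\le w_m<q_m\le D$. As in [1], $q_m$ is the *delay*. For integers $1\le k\le D-1$, define

$$F(k)=\lim_{M\to\infty}\frac1M\sum_{m=1}^M P(q_m\le k).$$

Theorem 1 shows that the limit exists.

Reversing time and both input sequences maps feasible schedules to feasible schedules of the same energy [1]. Hence $D-w_m$ has the same law as $q_{M+1-m}$, and

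$$F(k)=\lim_{M\to\infty}\frac1M\sum_{m=1}^M P(w_m\ge D-k). \tag{3}$$

A bound on $F$ therefore applies to both ends of the transmission window.

## III. Delay Distribution of the Optimal Offline Schedule

### A. Water Levels and Races

For a *level* $\lambda\in\mathbb R$, let $c(\lambda,g)$ be the minimizer of $f(r,g)-\lambda r$ over $r\ge0$. It is continuous and nondecreasing in $\lambda$, vanishes for $\lambda\le0$, and tends to infinity with $\lambda$. The optimality conditions of [1] take the following form.

*Lemma 1:* There are levels $\lambda_j$ such that the optimal rates are $r_j=c(\lambda_j,g_j)$. If $\lambda_{j+1}>\lambda_j$, the causality constraint at $j$ is tight. If $\lambda_{j+1}<\lambda_j$, the delay constraint at $j$ is tight.

*Proof:* The constraints are linear, so Lagrange multipliers exist. Let $\mu_{1,j},\mu_{2,j}\ge0$ belong to the two families in (2), with $\mu_{2,j}=0$ for $j<D$. Put $\lambda_j=\sum_{i\ge j}(\mu_{2,i}-\mu_{1,i})$. Minimizing the Lagrangian over $r_j\geq 0$ gives $r_j=c(\lambda_j,g_j)$. Complementary slackness gives the rest. ■

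Now take infinite input sequences, hold the level fixed at $\lambda$, and put $C_j=\sum_{i\le j}c(\lambda,g_i)$. For integers $a,b\ge0$, the *$(a,b)$ race* stops at the first step $j\ge1$ at which

$$C_j\ge A_{j+a}\quad(\text{won})\qquad\text{or}\qquad C_j<A_{j-b}\quad(\text{lost}).$$

The *strict race* breaks ties the other way. It is won when $C_j>A_{j+a}$ and lost when $C_j\le A_{j-b}$. For $i<0$, $A_i$ may be any negative number, since its value does not affect either race.

*Lemma 2:* Fix $a$ and $b$. There is a random variable $T$ with an exponential tail such that both races stop by step $T$ at all levels simultaneously. Almost surely there are finite thresholds $\Lambda(a,b)\le\bar\Lambda(a,b)$ such that the race is won exactly when $\lambda\ge\Lambda(a,b)$, and the strict race is won exactly when $\lambda>\bar\Lambda(a,b)$.

*Proof:* See Appendix A. ■

The next lemma compares a schedule with varying levels to the race run at its first level.

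*Lemma 3:* Let $R'_j=\sum_{i\le j}c(\nu_i,g_i)$ for some levels $\nu_i$, and let $\delta\in\mathbb R$. Suppose that

$$\delta+A_{j-b}\le R'_j\le\delta+A_{j+a},\qquad 1\le j\le T. \tag{4}$$

Suppose also that, for $j<T$, $\nu_{j+1}<\nu_j$ only if the left inequality is tight, and $\nu_{j+1}>\nu_j$ only if the right one is tight. Then at level $\nu_1$, the race is won if and only if $\delta\ge0$, and the strict race is won if and only if $\delta>0$.

*Proof:* Suppose that the race is won at step $J$ and $\delta<0$, or that the strict race is won at step $J$ and $\delta\le0$. In both cases

$$C_j>\delta+A_{j-b}\ \ (j\le J),\qquad C_J>\delta+A_{J+a}.$$

If $\nu_1\le\dots\le\nu_j$ with $j<J$, then $R'_j\ge C_j$. The left inequality in (4) is then slack, so $\nu_{j+1}\ge\nu_j$. By induction $R'_J\ge C_J$, which contradicts (4).

Suppose instead that the race is lost at step $J$ and $\delta\ge0$, or that the strict race is lost at step $J$ and $\delta>0$. Then $C_j<\delta+A_{j+a}$ for $j\le J$, and $C_J<\delta+A_{J-b}$. The same induction shows that the levels do not increase. Thus $R'_J\le C_J$, which again contradicts (4). ■

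### B. An Exact Representation

*Theorem 1:* Let $1\le k\le D-1$. Let $\Lambda^-$ and $\Lambda^+$ be independent, with the laws of $\Lambda(D-k,k-1)$ and $\bar\Lambda(k-1,D-k)$, respectively. In every admissible system,

$$F(k)=P(\Lambda^-\le\Lambda^+). \tag{5}$$

Moreover, $|P(q_m\le k)-F(k)|\le K\rho^{\min(m,M-m)}$, where $K<\infty$ and $\rho<1$ do not depend on $m$ or $M$.

*Proof:* Extend both inputs to doubly infinite i.i.d. sequences. Put $t=m+k-1$ and $\Delta=R_t-A_m$. Then $q_m\le k$ if and only if $\Delta\ge0$.

Compute $\Lambda^-$ from the sequences $B_m,B_{m-1},\dots$ and $g_t,g_{t-1},\dots$. Compute $\Lambda^+$ from $B_{m+1},B_{m+2},\dots$ and $g_{t+1},g_{t+2},\dots$. They use disjoint inputs, so they are independent.

Let $T^-$ and $T^+$ be the corresponding times from Lemma 2. We work on the event that $T^-\le m-D$ and $T^+\le M-m-D$. It fails with probability at most $K\rho^{\min(m,M-m)}$, and on it every index used below belongs to the finite system.

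Looking backward, set $A'_i=A_m-A_{m-i}$, $R'_j=R_t-R_{t-j}$ and $\nu_j=\lambda_{t+1-j}$. The constraints at slot $t-j$ become

$$\Delta+A'_{j-(k-1)}\le R'_j\le\Delta+A'_{j+D-k},$$

with causality on the left. By Lemma 1 the hypotheses of Lemma 3 hold. Hence $\Delta\ge0$ if and only if $\lambda_t\ge\Lambda^-$.

Looking forward, set $A'_i=A_{m+i}-A_m$, $R'_j=R_{t+j}-R_t$ and $\nu_j=\lambda_{t+j}$. The constraints at slot $t+j$ become

$$-\Delta+A'_{j-(D-k)}\le R'_j\le-\Delta+A'_{j+k-1},$$

with causality on the right. By the strict case of Lemma 3, $\Delta\ge0$ if and only if $\lambda_{t+1}\le\Lambda^+$.

If $\Delta\ge0$, then $R_t\ge A_m>A_{t-D+1}$. The delay constraint at $t$ is slack, so

$$\Lambda^-\le\lambda_t\le\lambda_{t+1}\le\Lambda^+.$$

If $\Delta<0$, then $R_t<A_m\le A_t$. The causality constraint at $t$ is slack, so

$$\Lambda^->\lambda_t\ge\lambda_{t+1}>\Lambda^+.$$

This proves the error estimate. Averaging over $m$ gives (5). ■

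### C. A Universal Lower Bound

Fix a level. Let $p(a,b)$ be the probability that the $(a,b)$ race is won, and let $\bar p=1-p$. The function $p$ is nonincreasing in $a$ and nondecreasing in $b$.

When packet sizes are random, a race is not the exit problem of a random walk, because a partly served packet carries memory. Nevertheless, a race can be restarted in both directions.

*Lemma 4:* For integers $a,b,h\ge1$,

$$p(a+h,b)\ge p(a,b)\,p(h,a+b), \tag{6}$$

$$\bar p(a,b+h)\ge\bar p(a,b)\,\bar p(a+b,h). \tag{7}$$

*Proof:* The event that the $(a,b)$ race is won at step $J$ depends only on the first $J$ slots and the first $J+a$ packets. Run an $(h,a+b)$ race on the remaining inputs, with partial sums $C'$ and $A'$. Suppose it is won at step $J'$. Then

$$C_{J+J'}\ge A_{J+a}+A'_{J'+h}=A_{J+J'+a+h}.$$

For $i\le J'$ we also have $C_{J+i}\ge A_{J+a}+C'_i\ge A_{J+i-b}$. The last inequality is immediate for $i<a+b$, and follows from $C'_i\ge A'_{i-a-b}$ otherwise. There is no loss up to step $J$ either, so the $(a+h,b)$ race is won. Summing over $J$ gives (6).

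Next, the $(a,b)$ race is lost at step $J$ exactly when $C_J<A_{J-b}$ and $A_{i-b}\le C_i<A_{i+a}$ for all $i<J$. If $i+a>J-b$, the condition $C_i<A_{i+a}$ is redundant, since $C_i\le C_J<A_{J-b}$. The event therefore depends only on the first $J$ slots and the first $J-b$ packets.

Run an $(a+b,h)$ race on the remaining inputs, and suppose it is lost at step $J'$. Then

$$C_{J+J'}<A_{J-b}+A'_{J'-h}=A_{J+J'-b-h}.$$

Also $C_{J+i}<A_{J-b}+A'_{i+a+b}=A_{J+i+a}$ for $i\le J'$. So the $(a,b+h)$ race is lost, and summing over $J$ gives (7). ■

We compare races with a simple random walk whose up and down probabilities have ratio $z>0$. Put

$$U_n(z)=\frac{z^{n-1}}{1+z+\dots+z^{n-1}},\qquad V_n(z)=\frac1{1+z+\dots+z^{n-1}}.$$

This walk reaches $n-1$ before $-1$ with probability $U_n(z)$. It reaches $-(n-1)$ before $1$ with probability $V_n(z)$ [13].

*Lemma 5:* For integers $h\ge1$ and $n\ge2$, put $\alpha_n=p((n-1)h,h)$ and $\beta_n=\bar p(h,(n-1)h)$. For every $z>0$,

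$$\alpha_n\le U_n(z)\quad\Longrightarrow\quad\beta_n\ge V_n(z).$$

*Proof:* The case $n=2$ follows from $\alpha_2+\beta_2=1=U_2+V_2$. By Lemma 4,

$$\alpha_{n+1}\ge\alpha_n(1-\beta_{n+1}),\qquad\beta_{n+1}\ge\beta_n(1-\alpha_{n+1}).$$

Direct substitution shows that $U$ and $V$ satisfy these two relations with equality. Suppose that $\alpha_{n+1}\le U_{n+1}$ but $\beta_{n+1}<V_{n+1}$. Then

$$\alpha_n\le\frac{U_{n+1}}{1-V_{n+1}}=U_n,\qquad\beta_n<\frac{V_{n+1}}{1-U_{n+1}}=V_n,$$

which contradicts the statement for $n$. ■

We also need one integral. For $0<x<1$ and $y\in\mathbb R$, put

$$u_x(y)=\frac{1-e^{-2xy}}{1-e^{-2y}},\qquad v_x(y)=e^{-2(1-x)y}u_x(y),$$

with $u_x(0)=x$. Write $v_x\,du_x=e^{-2(1-x)y}\,d(u_x^2/2)$ and integrate by parts. The boundary terms vanish, so

$$\int_{\mathbb R}v_x\,du_x=(1-x)\int_{\mathbb R}\frac{\sinh^2xy}{\sinh^2y}\,dy=(1-x)\sum_{n\ge1}\frac{2x^2}{n^2-x^2}=\Phi(x). \tag{8}$$

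Here we used $\sinh^{-2}y=4\sum_{n\geq1} ne^{-2n|y|}$ and the partial fraction expansion of the cotangent. The substitution $z=e^{2y/N}$ turns $(U_N,V_N)$ into $(u_{1/N},v_{1/N})$. Hence

$$\int_0^\infty V_N\,dU_N=\Phi(1/N). \tag{9}$$

*Theorem 2:* Let $2\le k\le D-1$, and let $N$ be any integer with $N(k-1)\ge D-1$. In every admissible system,

$$F(k)\ge\Phi(1/N)=\Big(1-\frac1N\Big)\Big(1-\frac\pi N\cot\frac\pi N\Big).$$

*Proof:* Take $h=k-1$. Then $N\geq2$ and $D-k\le(N-1)h$. Let $G$ be the distribution function of $\Lambda^-$. At each level $\lambda$, Lemma 2 and the monotonicity of $p$ give

$$G(\lambda)=p(D-k,h)\ge\alpha_N,\qquad P(\Lambda^+>\lambda)\ge\bar p(h,D-k)\ge\beta_N.$$

Let $\psi$ be the continuous decreasing bijection of $[0,1]$ defined by $\psi(U_N(z))=V_N(z)$. Lemma 5 says that $\beta_N\ge\psi(\alpha_N)$. Therefore $P(\Lambda^+>\lambda)\ge\psi(G(\lambda))$ for all $\lambda$. Taking limits from the left gives

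$$P(\Lambda^+\ge\lambda)\ge\psi(G(\lambda-)).$$

Represent $\Lambda^-$ as $G^{-1}(\omega)$, with $\omega$ uniform on $(0,1)$. The left limit of $G$ at this point is at most $\omega$. By (5), independence and (9),

$$F(k)\ge\int_0^1\psi(\omega)\,d\omega=\Phi(1/N).\qquad ■$$

*Remarks*: As $N$ grows, $\Phi(1/N)\sim\pi^2/(3N^2)$.

The reversibility assumption that controls the mean in [1] is not enough for Theorem 2. Take a static channel, $B_1=B_M=(D+1)/2$, and all other sizes equal to $1$. This packet vector equals its reversal. The constant rate $1$ is feasible, and it is optimal by convexity. Every packet except the last then has delay exactly $(D+1)/2$.

### D. Upper Bounds and Delay Jitter

*Theorem 3:* Let $1\le k\le D/2$. Every admissible system has $F(k)\le1/2$. If in addition the packet size or the channel gain is constant, then $F(k)\le k/D$.

*Proof:* Since $w_m<q_m$, the events $\{q_m\le k\}$ and $\{w_m\ge D-k\}$ are disjoint. The first claim follows from (3). The second is proved in Appendix B. ■

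Let $\sigma_M$ be the standard deviation of the delay of a packet chosen uniformly from the $M$ packets. The randomness includes both this choice and the inputs.

*Corollary 1:* Every admissible system satisfies

$$\liminf_{M\to\infty}\sigma_M\ge D/5-2.$$

If in addition the packet size or the channel gain is constant, then $\limsup_{M\to\infty}\sigma_M\le D/\sqrt{12}+2$.

*Proof:* See Appendix C. ■

## IV. Systems That Approach the Bounds

Throughout this section, the limit $M\to\infty$ that defines $F$ is taken first. We begin with the Shannon energy function and constant packet sizes, the setting of the example runs in [1].

*Theorem 4:* Let $f(r,g)=(2^{2r}-1)/g$ and $B_i\equiv B$. Suppose that $\log g$ has a continuous distribution with finite variance, as it does under Rayleigh fading. For $2\le k\le D-1$,

$$\lim_{B\to0}F(k)=\frac kD,\qquad\lim_{B\to\infty}F(k)=\Phi\Big(\frac{k-1}{D-1}\Big).$$

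*Proof:* See Appendix D. ■

The first limit agrees with the observation in [1] that, under a linear cost, each packet uses the best slot of its window. It shows that $k/D$ cannot be lowered for constant packet sizes. The second limit shows that Theorem 2 is sharp whenever $k-1$ divides $D-1$.

One might expect $\Phi((k-1)/(D-1))$ to be the true lower bound for the remaining $k\le D/2$ as well. The next construction shows that the rounding in Theorem 2 is necessary.

Fix an irrational $d>1$ and a small $\epsilon>0$. Let $\chi$ be the increasing piecewise linear function through the points

$$(0,0),\quad(1,1),\quad(2,\,1+\epsilon^2),\quad(2+\epsilon^2,\,1+d),\quad(3,\,1+d+\epsilon^2),$$

continued with slope $1$. Define the admissible system $\mathcal S(d,\epsilon)$ as follows.

- The packet size is $1+d$ with probability $\epsilon$, and $1$ otherwise.
- The gain is uniform on $[1,2]$.
- The energy-rate function is $f(r,g)=g^{-1}\int_0^r\chi^{-1}(s)\,ds$, so that $c(\lambda,g)=\chi(\lambda g)$ for $\lambda\ge0$.

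The transmitter has, in effect, two preferred rates, $1$ and $1+d$.

*Theorem 5:* Let $2\le k\le D-1$ and $N=\lceil(D-1)/(k-1)\rceil$. In $\mathcal S(d,\epsilon)$, as $\epsilon\to0$:

1) if $d>k-1$ is sufficiently close to $k-1$, then $F(k)\to\Phi(1/N)$;
2) if $d>D$, then $F(k)\to1/2$.

Consequently, over all admissible systems,

$$\inf F(k)=\Phi(1/N)\quad(2\le k\le D-1),\qquad\sup F(k)=\tfrac12\quad(2\le k\le D/2).$$

*Proof:* The two limits are proved in Appendix D. The last statement follows from them and from Theorems 2 and 3. ■

*Remarks*: In the second case, with $D\ge4$, nearly half of the packets finish in their first two slots. By (3), nearly all the others wait until their last two. The mean delay is still close to $D/2$, although for large $D$ almost no packet has such a delay.

## V. Numerical Results

All values in this section are evaluations of the formulas above. Table I gives the constants of Theorem 2.

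**Table I.** Values of $\Phi(1/N)$, rounded down.

| $N$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\Phi(1/N)$ | .2636 | .1609 | .1081 | .0775 | .0583 | .0454 | .0363 | .0298 | .0248 | .0210 |

Table II takes $D=10$, as in the example runs of [1]. At $k=2$ and $k=4$, no admissible system has a lighter tail than the large-packet limit over a Rayleigh channel.

**Table II.** Values of $F(k)$ for $D=10$.

| $k$ | Infimum | Shannon, $B\to\infty$ | Shannon, $B\to0$ | Supremum |
|---|---|---|---|---|
| 2 | .036 | .036 | .2 | .5 |
| 3 | .108 | .131 | .3 | .5 |
| 4 | .264 | .264 | .4 | .5 |
| 5 | .264 | .419 | .5 | .5 |

## VI. Conclusions

In every admissible system, minimizing energy offline spreads the packet delays over a constant fraction of the window when $D$ is large. For each $2\le k\le D/2$, we found the exact infimum and supremum of the fraction of packets served within $k$ slots of either end of the window. In particular, the average delay bounds of [1] cannot be strengthened to a concentration result for such systems.

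Two questions remain open. The constant $1/5$ in Corollary 1 is not claimed to be optimal. Also, if the energy function is restricted to the Shannon function, we have identified the infimum of $F(k)$ only when $k-1$ divides $D-1$, and the supremum only for constant packet sizes.

## Appendix A: Proof of Lemma 2

Consider the set of levels at which $P(c(\lambda,g)>B)>0$, and the set at which $P(c(\lambda,g)<B)>0$. Both are nonempty, and both are open by continuity of $c$.

Together they cover $\mathbb R$. Otherwise $c(\lambda,g)=B$ almost surely for some $\lambda$. Independence would then make $B$ constant and give $f'(B,g)=\lambda$, contrary to condition 3. Since $\mathbb R$ is connected, some $\lambda_0$ lies in both sets.

If either race is undecided after step $i+n$, where $i>b$, then

$$A_{i+n-b}-A_{i+a}\le C_{i+n}-C_i\le A_{i+n+a}-A_{i-b}. \tag{10}$$

Choose $x>y$ with $P(c(\lambda_0,g)\ge x)>0$ and $P(B\le y)>0$. Choose $n$ with $nx>(n+a+b)y$. With positive probability, slots $i+1,\dots,i+n$ all have $c(\lambda_0,g)\ge x$, and packets $i-b+1,\dots,i+n+a$ all have size at most $y$. The right inequality in (10) then fails for every $\lambda\ge\lambda_0$.

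In the same way, there are $x'<y'$ such that a long block with $c(\lambda_0,g)\le x'$ and $B\ge y'$ has positive probability. It violates the left inequality for every $\lambda\le\lambda_0$. Disjoint blocks are independent, so the time $T$ by which both kinds have occurred has an exponential tail.

In either race, a win remains a win when $\lambda$ increases. Both races are lost for $\lambda\le0$ and won for large $\lambda$. A loss of the ordinary race is certified by finitely many strict inequalities, and so is a win of the strict race. Each therefore occurs on an open set of levels, which gives the stated form of the thresholds. Finally, a strict win implies an ordinary win, so $\Lambda\le\bar\Lambda$. ■

## Appendix B: Proof of the Bound $F(k)\le k/D$

*Lemma 6:* Let $S$ be a random walk from $0$ whose i.i.d. steps are at least $-1$, and let $1\le k\le l$ be integers. Let $P_1$ be the probability that $S<-(k-1)$ occurs before $S\ge l$. Let $P_2$ be the probability that $S\le-l$ occurs before $S>k-1$. Then $P_2\le P_1^{l/k}$.

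*Proof:* We may assume that negative steps have positive probability. Kill the walk when $S_j-\min_{i\le j}S_i\ge l$. The depths of the successive strict minima of the killed walk form a possibly terminating renewal process. Its increment $H$ lies in $(0,1]$, and we put $H=\infty$ on termination.

We use the standard exponential tilting of such a process [13]. Choose $\theta\ge0$ with $E[e^{\theta H};H<\infty]=1$, and let $\tilde E$ refer to the proper renewal process with the tilted increment law. The probability that the killed walk passes a given depth is $\tilde E[e^{-\theta L}]$, where $L$ is the depth at first passage. Since increments are at most $1$,

$$P(\text{depth}>k-1\text{ is reached})\ge e^{-\theta k},\qquad P(\text{depth}\ge l-k\text{ is reached})\le e^{-\theta(l-k)}.$$

Before it is killed, the walk stays below $l$. Hence $P_1\ge e^{-\theta k}$.

Let $\tau$ be the first $j\ge0$ with $S_j\le-(l-k)$. Then $S_\tau>-(l-k)-1\ge -l$. On the event defining $P_2$, the walk lies in $(-(l-k),k-1]$ before $\tau$, so it reaches depth $l-k$ without being killed.

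On the same event, consider the walk $S_{\tau+j}-S_\tau$ up to the time at which $S\le-l$. It stays at most $k-1-S_\tau<l$, and it ends at most at $-l-S_\tau<-(k-1)$. The strong Markov property gives

$$P_2\le e^{-\theta(l-k)}P_1\le P_1^{(l-k)/k}P_1=P_1^{l/k}.\qquad ■$$

Now put $l=D-k$ and fix a level $\lambda$.

*Constant packet size $B$.* Apply Lemma 6 to $S_j=C_j/B-j$. By the definitions of the races, $P_1=P(\Lambda^->\lambda)$ and $P_2=P(\Lambda^+\ge\lambda)$. With $\Lambda^-=G^{-1}(\omega)$ we have $G(\Lambda^-)\ge\omega$. Thus (5) gives

$$F(k)\le E\big[(1-G(\Lambda^-))^{l/k}\big]\le\int_0^1(1-\omega)^{l/k}d\omega=\frac kD.$$

*Constant gain.* Write $c=c(\lambda,g)$. If $c>0$, apply Lemma 6 to $S_i=A_i/c-i$.

Suppose the $(l,k-1)$ race is won at step $J$. Then $S_{J+l}\le-l$. Also $A_i\le(i+k-1)c$ for all $i\le J+l$. For $i+k-1\le J$ this holds because the race was not lost, and otherwise because $A_i\le A_{J+l}\le Jc$. Hence $P(\Lambda^-\le\lambda)\le P_2$.

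Suppose next that $S_I<-(k-1)$, and that $S_i<l$ for all $i\le I$. Put $J=I-k+1\ge1$. Then $Jc>A_{J+k-1}$, and $jc>A_{j-l}$ for $1\le j\le J$. The strict $(k-1,l)$ race is therefore won, so $P_1\le P(\Lambda^+<\lambda)$. Combining these facts,

$$P(\Lambda^-\le\lambda)\le P(\Lambda^+<\lambda)^{l/k}.$$

This also holds when $c=0$, since the left side is then zero. Integrate over the law of $\Lambda^+$, using its quantile representation as in Theorem 2. This gives $F(k)\le\int_0^1\omega^{l/k}d\omega=k/D$. ■

## Appendix C: Proof of Corollary 1

Let $q$ be the delay of the uniformly chosen packet, and let $Q$ be its quantile function. For $0<\omega<1/2$, put $s(\omega)=(Q(1-\omega)-Q(\omega))/2\geq0$. Pairing opposite quantiles gives

$$\sigma_M^2\ge2\int_0^{1/2}s(\omega)^2\,d\omega.$$

Put $y_N=1/2-1/N$. For $3\le N\le12$, apply Theorem 2 and (3) with $k=1+\lceil(D-1)/N\rceil<D/N+2$. For any $\eta>0$ and all large $M$, they give

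$$s(\omega)+2\ge Dy_N\qquad\text{whenever }\omega<\Phi(1/N)-\eta.$$

Apply Minkowski's inequality for the probability measure $2\,d\omega$, and then let $\eta\to0$. We obtain

$$\liminf_{M\to\infty}(\sigma_M+2)^2\ge2D^2\sum_{N=3}^{12}\Phi(1/N)\,(y_N^2-y_{N-1}^2).$$

With the rounded-down values of Table I, the sum exceeds $0.02003$. The right side is therefore larger than $D^2/25$.

For the upper bound, let $2\le y\le D/2$ and $k=\lceil D/2-y\rceil+1$. Then $1\le k\le D/2-y+2\le D/2$. If $|q_m-D/2|\ge y$ and $m<M$, then either $q_m\le k$ or $w_{m+1}\ge q_m-1\ge D-k$. By Theorem 3 and (3),

$$\limsup_{M\to\infty}P(|q-D/2|\ge y)\le\frac{2k}D\le1-\frac{2(y-2)}D.$$

The right side is the tail of $2+W$, where $W$ is uniform on $[0,D/2]$. Since $|q-D/2|\le D/2$, integration gives

$$\limsup_{M\to\infty}\sigma_M\le\big(E(2+W)^2\big)^{1/2}\le2+D/\sqrt{12}.\qquad ■$$

## Appendix D: Proofs of Theorems 4 and 5

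We use the following consequence of (5). Consider a family of systems, each with an increasing parametrization $y\mapsto\lambda(y)$ of levels. Suppose that, for each fixed $y$,

$$P(\Lambda^-\le\lambda(y))\to u(y),\qquad P(\Lambda^+\ge\lambda(y))\to v(y),$$

where $u$ and $1-v$ are continuous distribution functions. The reparametrized thresholds then converge in law to an independent pair that has no ties. Hence

$$F(k)\to\int v\,du. \tag{11}$$

*Small packets.* Fix $\lambda$, and let $s=P(c(\lambda,g)=0)$, which is continuous in $\lambda$. The $(D-k,k-1)$ race is lost if its first $k$ slots all have $c=0$. Otherwise it is won for all sufficiently small $B$. The same holds for the strict $(k-1,D-k)$ race with its first $D-k$ slots. Thus $u=1-s^k$ and $v=s^{D-k}$, and (11) gives

$$F(k)\to\int_0^1s^{D-k}\,d(s^k)=\frac kD.$$

*Large packets.* Put $\xi=\frac12\log_2g$, with variance $\varsigma^2\in(0,\infty)$. For $\lambda>0$ we have $c(\lambda,g)=(L+\xi)^+$, where $L=\frac12\log_2(\lambda/(2\ln2))$. Parametrize the level by

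$$L=B-E\xi+\theta/B,\qquad\theta=\frac{\varsigma^2y}{D-1}.$$

Finite variance gives $B^2P(L+\xi<0)\to0$. So the positive part has no effect during the first $O(B^2)$ steps, with probability tending to one.

By Donsker's theorem, $C_j/B-j$ converges on the time scale $B^2$ to a Brownian motion with drift $\theta$ and variance parameter $\varsigma^2$. For $a,b\ge1$, the side on which this motion leaves $(-b,a)$ is almost surely a continuous function of its path. Both versions of the $(a,b)$ race are therefore won with limiting probability

$$\frac{1-e^{-2\theta b/\varsigma^2}}{1-e^{-2\theta(a+b)/\varsigma^2}},$$

interpreted as $b/(a+b)$ when $\theta=0$. With $x=(k-1)/(D-1)$, this gives $u=u_x$ and $v=1-u_{1-x}=v_x$. Equations (8) and (11) complete the proof of Theorem 4.

*The system $\mathcal S(d,\epsilon)$.* Fix $z>0$ and take $\lambda=1+z\epsilon/2$. For small $\epsilon$ we have $\lambda g\in[1,3]$.

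Call a slot *large* if $\lambda g\ge2+\epsilon^2$. This has probability $z\epsilon+O(\epsilon^2)$, and the rate is then within $\epsilon^2$ of $1+d$. A slot with $\lambda g\le2$ has rate within $\epsilon^2$ of $1$. The remaining case has probability $O(\epsilon^2)$. Call a packet *large* if its size is $1+d$.

Let $X_j$ and $Y_j$ count the large slots and the large packets up to index $j$, and put $Z_j=X_j-Y_j$. The nonzero steps of $Z$ form a simple random walk whose up-to-down ratio tends to $z$.

Fix $K$ and consider the first $K/\epsilon+2D$ indices. With probability $1-O(\epsilon)$, the remaining case does not occur there, and any two large items are more than $D$ indices apart. On this event,

$$C_j=j+dX_j+O(\epsilon),\qquad A_i=i+dY_i.$$

Let $(a,b)$ be $(D-k,k-1)$ or $(k-1,D-k)$. Neither $a$ nor $b$ is a multiple of the irrational number $d$. So, for small $\epsilon$, the tests in both versions of the race reduce to

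$$d(X_j-Y_{j+a})>a\quad(\text{won}),\qquad d(X_j-Y_{j-b})<-b\quad(\text{lost},\ j\geq b).$$

We have $X_j-Y_{j+a}\le Z_j\le X_j-Y_{j-b}$. Hence neither test succeeds before $dZ$ leaves $(-b,a)$. Suppose it leaves at an index $j\le K/\epsilon$. No large item occurs at the next $D$ indices. An upward exit therefore wins the race at step $j$, and a downward exit loses it by step $j+b$.

The probability of an exit by index $K/\epsilon$ tends to one as $K\to\infty$, uniformly for small $\epsilon$. Thus the limiting probability of a win is the probability that the simple random walk with ratio $z$ reaches $\lceil a/d\rceil$ before $-\lceil b/d\rceil$.

By the definition of $N$,

$$(N-2)(k-1)<D-k\le(N-1)(k-1).$$

For $d$ slightly above $k-1$, we therefore have $\lceil(k-1)/d\rceil=1$ and $\lceil(D-k)/d\rceil=N-1$. Then $u=U_N(z)$ and $v=V_N(z)$, so (9) and (11) give $F(k)\to\Phi(1/N)$.

For $d>D$, both ceilings equal $1$. The same argument gives $F(k)\to\Phi(1/2)=1/2$. ■
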